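# Non-parametric Estimation of the Death Rate in Branching Diffusions from the Branching Events Alone

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Particles follow an elliptic diffusion in $\mathbb R^d$, immigrate, and branch subcritically at an unknown position-dependent rate $\kappa$. The system is stationary. The motion, the reproduction law, the immigration measure and two positive bounds for $\kappa$ are known. We estimate $\kappa$ on a cube when only the times and places of the branching events in $[0,t]$ are recorded. Suppose that the motion is transient, or that particles can reproduce and offspring numbers have bounded fourth moments. Then a single estimator attains, on every Hölder class, the minimax integrated squared risk of *complete* observation of all trajectories: both risks have order $t^{-2\beta/(2\beta+d)}$, and their ratio tends to one. For pure death with positive recurrent motion, consistent estimation from the events can be impossible. If occupation times are also recorded, a variant of the estimator is asymptotically minimax in all these cases, without knowledge of motion, reproduction or immigration.

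*Key words:* adaptive estimation, branching diffusions, minimax estimation, partial observation, recurrent potential

## 1. Introduction

In many spatial populations it is easier to record events than to follow individuals. A register lists the date and place of each death or division, but nobody sees the movements in between. Branching diffusions are a standard model for such populations (Sawyer, 1976). The usual estimator of a rate divides the number of events in a region by the time that individuals have spent there. When the individuals are hidden, the denominator is missing, and a region with many events may be dangerous or merely crowded.

For complete observation, likelihood ratios were obtained by Löcherbach (2002). The non-parametric problem was treated by Höpfner, Hoffmann & Löcherbach (2002), cited below as HHL. In dimension one and for known smoothness $\beta\ge1$, they proved that a kernel estimator has the optimal rate $t^{-\beta/(2\beta+1)}$. They assume moments of all orders for the population size, spatial moment conditions and smooth coefficients, and their risk is conditional on a favourable event. They leave higher dimensions and adaptation open.

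The invariant occupation measure in $\mathbb R^d$ was later studied by Höpfner & Löcherbach (2005) and by Hammer, Höpfner & Berg (2019), who also estimate the diffusion coefficient. For related population models see Hoffmann & Marguet (2019), Boumezoued, Hoffmann & Jeunesse (2019) and Lavancier & Le Guével (2021). In these works the living individuals or their genealogy are observed. Closest to our observation scheme are Nickl & Seizilles (2025), who infer a diffusivity from the places where independent particles are killed. We know of no earlier minimax result for a position-dependent branching rate when both particles and genealogy are hidden.

### 1.1. Branching diffusions with immigration

The model has three ingredients.

1. Each particle moves in $\mathbb R^d$, independently of the others, according to
$$d\xi_s=b(\xi_s)\,ds+\sigma(\xi_s)\,dW_s.\tag{1}$$
2. A particle at $x$ dies at rate $\kappa(x)$ and then leaves $j$ children at $x$ with probability $p_j(x)$. Each such death, with or without children, is a *branching event*, or simply an *event*.
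3. Immigrants arrive according to a Poisson random measure with intensity $ds\,\pi(dx)$.

An event $e$ has a time $t_e$ and a place $y_e$. Our data are the points $(t_e,y_e)\in[0,t]\times\mathbb R^d$. Trajectories, immigrations, offspring numbers, genealogy and population size are not observed.

### 1.2. Objectives

We show that, under assumptions 1–4 below and with $b,\sigma,p,\pi$ and bounds for $\kappa$ known, hiding all this costs nothing to first order. We construct an estimator $K_t$ from the events such that, on every Hölder class,
$$\frac{\text{maximal risk of }K_t}{\text{minimax risk under complete observation}}\longrightarrow1 .$$

This strengthens the minimax theorem of HHL (their theorems 1(a) and 2) in three ways.

- The occupation measure, which is the denominator of their estimator, need not be observed.
- Optimality holds for the constant as well as the rate, and the smoothness need not be known. In particular, adaptation costs no logarithmic factor.
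- All $d\ge1$ and all $\beta>0$ are covered. The risk is unconditional, no spatial moments are needed, and Lipschitz coefficients suffice.

Assumption 4 excludes pure death with recurrent motion, where the first improvement can fail. If occupation times are observed, the other two hold without assumption 4.

The main idea is as follows. A balance equation determines the mean occupation measure from the mean measure of events. It does so completely if $\xi$ is transient, and up to one real number if $\xi$ is recurrent. That number can be read from the way events cluster in time, and recurrence is exactly what makes the corresponding estimating equation non-degenerate.

### 1.3. Organization of the paper

Section 2 gives the estimator and the results (theorems 1 and 2). Section 3 contains the balance equation (theorem 3) and the equation for pairs of events (theorem 4). Theorems 1 and 2 are proved in section 4, with five lemmata deferred to the appendix. Section 5 lists what remains open.

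## 2. Statistical setting and main results

### 2.1. Branching diffusions with immigration

The following assumptions hold throughout.

**Assumption 1.** *The coefficients $b$ and $\sigma$ are globally Lipschitz, and $\sigma\sigma^\top(x)$ is positive definite for every $x$.*

**Assumption 2.** *The $p_j$ are Borel functions. With $\varrho=\sum_j jp_j$ and $\tau=\sum_j j(j-1)p_j$, we have $\bar\varrho:=\sup\varrho<1$ and $\sup\tau<\infty$.*

**Assumption 3.** *The measure $\pi$ is finite, non-zero, and has a locally bounded density.*

For $d=1$ these follow from assumptions 1–3 of HHL. Fix $0<l<r<\infty$ and a compact cube $I$. A *rate* is a Borel function $\kappa:\mathbb R^d\to[l,r]$.

Immigration runs over the whole time axis, so the configuration $\varphi_s$, viewed as a point measure, is stationary. An immigrant and its descendants form a *family*. For a time interval $\mathcal W$, called a window, put
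$$\hat\mu_{\mathcal W}(F)=\frac1{|\mathcal W|}\sum_{t_e\in\mathcal W}F(y_e),\qquad \hat\eta_{\mathcal W}(F)=\frac1{|\mathcal W|}\int_{\mathcal W}\varphi_s(F)\,ds .$$
Let $\bar m=\bar m^\kappa$ be the mean of $\varphi_s$. The events have compensator $\kappa(y)\varphi_s(dy)\,ds$, so $\hat\mu_{\mathcal W}$ has mean $\bar\mu=\kappa\bar m$.

Write $A$ for the generator of (1). For bounded Borel $q\ge0$ put
$$G_qF(x)=E_x\int_0^\infty e^{-\int_0^sq(\xi_v)dv}F(\xi_s)\,ds .$$

We use two classical consequences of assumption 1 (Friedman, 1964; Pinsky, 1995).

- **(F1)** The diffusion killed on leaving an open ball has a jointly continuous, strictly positive transition density, which is bounded at each fixed time.
- **(F2)** Either $\xi$ is *transient*, and $G_01_J$ is bounded for every compact $J$, or $\xi$ is *recurrent*, and from every starting point it spends infinite time in every ball almost surely.

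The letter $C$ denotes constants that do not depend on $\kappa$ or $t$.

### 2.2. Construction of the estimator

Put $n=\lceil\log t\rceil$ and $t_1=t/n^4$. We use the windows
$$\mathcal W_i=((2i-1)t_1,\,2it_1],\quad1\le i\le2n^2+1,\qquad \mathcal W_0=((4n^2+3)t_1,\,t].$$
Each is preceded by a gap of length $t_1$, and $t_0:=|\mathcal W_0|\sim t$. All definitions are meant for large $t$.

Let $U=[0,1]^d$, with $L^2$-norm $\|\cdot\|$. Let $\mathcal P_N\subset L^2(U)$ be the polynomials of degree at most $N$, and $\Pi_N$ the orthogonal projection on them. For a cube $B=a_B+hU$, called a *block*, and a function $F$ on $U$, write
$$F^B(x)=F((x-a_B)/h)\,1_B(x).$$

**Step 1: a substitute for the occupation measure.** If $\xi$ is transient, put $\phi=0$, $\nu=0$ and $\mathcal G=G_0$.

If $\xi$ is recurrent, fix an open ball $O$, with $\int_O\varrho>0$ if possible, and a non-zero $\phi\in C_c^\infty(O)$ with $0\le\phi\le1$. We shall see that $\mathcal TF=G_\phi(\phi F)$ is a uniformly ergodic Markov kernel. With $\omega$ its invariant probability, put
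$$\nu=\omega G_\phi,\qquad\mathcal GF=\sum_{j\ge0}\big(\mathcal T^jG_\phi F-\nu(F)\big).$$

In both cases define, for bounded $F$ with compact support,
$$\hat m^0_{\mathcal W}(F)=\pi(\mathcal GF)-\hat\mu_{\mathcal W}\big((1-\varrho)\mathcal GF\big).\tag{2}$$
By theorem 3, this is unbiased for $\bar m(F)-c\,\nu(F)$, where $c=\bar m(\phi)$.

**Step 2: the number $c$.** In the transient case put $\hat c=0$. In the recurrent case, for continuous $\psi$ with compact support in $(0,\infty)$, define the empirical covariance
$$\hat{\mathcal C}_\psi(F)=\frac1{|\mathcal W|}\sum_{t_{e'}\in\mathcal W}\sum_e\psi(t_{e'}-t_e)F(y_{e'})-\hat\mu_{\mathcal W}(1)\,\hat\mu_{\mathcal W}(F)\int\psi .\tag{3}$$
Take the test functions $u$ and $\psi$ constructed in theorem 4(b), and put
$$\hat\Lambda(F)=\hat{\mathcal C}_{\psi'}(Fu)+\hat{\mathcal C}_\psi(F\,Au),\qquad\hat\Upsilon=\hat{\mathcal C}_\psi((1-\varrho)u).\tag{4}$$

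Let $J$ be a cube containing $I$ and the support of $u$. Consider a dyadic subdivision of $J$ into blocks of side $h$, with $n^5\le t_1h^d\le\sqrt{t_1}$. Let $\mathbf e$ be an orthonormal basis of $\mathcal P_d$, written as a column. From one window compute, for each block,
$$\hat\Gamma=h^{-d}\hat\mu\big((\mathbf e\mathbf e^\top)^B\big),\qquad\hat{\mathbf b}=h^{-d}\hat m^0(\mathbf e^B),\qquad\mathbf b'=h^{-d}\nu(\mathbf e^B).$$
If $\hat\Gamma\ge n^{-1}\mathrm{Id}$ and $|\hat{\mathbf b}|\le n$, put on $B$
$$\hat\theta_0=(\mathbf e^B)^\top\hat\Gamma^{-1}\hat{\mathbf b},\qquad \hat\vartheta=(\mathbf e^B)^\top\hat\Gamma^{-1}\mathbf b'.$$
Otherwise put both equal to zero on $B$. Compute (4) from a second window and set
$$\tilde c_h=\big(\hat\Upsilon-\hat\Lambda(\hat\theta_0)\big)\big/\hat\Lambda(\hat\vartheta),$$
with value zero if the denominator vanishes.

Let $\hat c_h$ be a median of the values obtained from the $n^2$ pairs $(\mathcal W_{2i-1},\mathcal W_{2i})$. Put $\varepsilon_h=n^3/(t_1h^d)$. Take the largest $h$ for which the intervals $[\hat c_{h'}-\varepsilon_{h'},\hat c_{h'}+\varepsilon_{h'}]$, $h'\le h$, intersect, and let $\hat c$ be the midpoint of their intersection. This is the method of Lepski (1991) in the form of Goldenshluger & Nemirovski (1997). Finally put
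$$\hat m_{\mathcal W}=\hat m^0_{\mathcal W}+\hat c\,\nu.$$

**Step 3: candidates.** A *rule of order $k$* is a map $\Psi:\mathcal P_N\to\mathcal P_N$, with $N>k$, of the form
$$\Psi(P)=\Pi_kP+\Phi(P-\Pi_kP),$$
where $\Phi$ is continuous with compact support. Fix a list $\Psi_1,\Psi_2,\dots$ in which, for each $(k,N)$, the maps $\Phi$ are uniformly dense.

Given a rule and a subdivision of $I$ into blocks of side $h$, let $\hat P_B\in\mathcal P_N$ solve
$$\hat m_{\mathcal W_0}\big((\hat P_BP)^B\big)=\hat\mu_{\mathcal W_0}(P^B)\qquad\text{for all }P\in\mathcal P_N.\tag{5}$$
Put $\hat P_B=0$ if the system is singular. With $\lambda=(t_0h^d)^{1/2}$, the candidate $K_{h,\Psi}$ equals $\lambda^{-1}\Psi(\lambda\hat P_B)^B$ on $B$, truncated to $[l,r]$.

**Step 4: selection.** Divide $I$ into $n^d$ equal *cells*. Consider the rules $\Psi_1,\dots,\Psi_n$ and the block sides $h$ obtained by dividing the side of a cell by $\lceil(1+1/n)^j\rceil$, $0\le j\le n^2$. On each cell $I'$, let $K_t$ be the first of these candidates that minimizes
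$$\hat m_{\mathcal W}(K^21_{I'})-2\hat\mu_{\mathcal W}(K1_{I'}),\qquad\mathcal W=\mathcal W_{2n^2+1}.\tag{6}$$

Thus $K_t$ depends only on the events and on $b,\sigma,p,\pi,l,r$.

If occupation times are observed, let $K_t^\eta$ be given by steps 3 and 4 with $\hat\eta_{\mathcal W}$ in place of $\hat m_{\mathcal W}$. This estimator does not use $b,\sigma,p,\pi$.

### 2.3. Statistical assumptions

Only the event-based estimator needs a further condition.

**Assumption 4.** *At least one of the following holds.*

1. *The motion $\xi$ is transient.*
2. *$\varrho>0$ on a set of positive Lebesgue measure, and $\sup_x\sum_jj^4p_j(x)<\infty$.*

The set on which particles reproduce need not meet $I$.

### 2.4. Main results

Write $\beta=k+\alpha$ with $k\in\mathbb N_0$ and $0<\alpha\le1$, and put $\gamma=2\beta/(2\beta+d)$. Let
$$[F]=\sup_{x\ne y}\frac{|D^kF(x)-D^kF(y)|}{|x-y|^\alpha},$$
the supremum being over the domain of $F$. The Hölder class and the risk are
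$$H=H(\beta,l,r,L)=\{\kappa\in C^k(\mathbb R^d):\ l\le\kappa\le r,\ [\kappa]\le L\},$$
$$R_t(K,H)=\sup_{\kappa\in H}E^\kappa\int_I(K-\kappa)^2 .$$

Let $R_t^*(H)$ be the infimum of $R_t(K,H)$ over all estimators based on complete observation during $[0,t]$, including all paths and the genealogy. These estimators may use $H$ and $b,\sigma,p,\pi$.

**Theorem 1.** *Grant assumptions 1–3. For all $d\ge1$, $\beta>0$ and $L>0$:*

*(a)* $\ 0<\liminf_{t\to\infty}t^\gamma R_t^*(H)\le\limsup_{t\to\infty}t^\gamma R_t^*(H)<\infty$.

*(b) Under assumption 4, the estimator based on the events alone satisfies*
$$\lim_{t\to\infty}\frac{R_t(K_t,H)}{R_t^*(H)}=1 .\tag{7}$$

*(c) With or without assumption 4, (7) holds for $K_t^\eta$.*

Assumption 4 cannot be omitted from (b).

**Theorem 2.** *Let $p_0\equiv1$, let $\xi$ be positive recurrent, and let $\pi$ be a positive multiple of its invariant probability. Then assumptions 2 and 3 hold, and every estimator $K$ based on the events alone satisfies $R_t(K,H)\ge|I|(r-l)^2/4$ for all $t$.*

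*Remark 1.* HHL condition the risk on events $\mathcal A_t$ whose probability tends to one uniformly over $H$. Theorem 1 also holds for any such conditional risk. This is immediate for the upper bounds. For the lower bounds see the proof of lemma 10.

*Example 1* (Brownian motion, $d\ge3$). Here $\hat m$ is the Newtonian potential of $\pi$ minus that of the charges $(1-\varrho(y_e))/|\mathcal W|$ placed at the events. For known $\beta$, lemma 8 shows that one candidate with $\Phi=0$ and $h\sim t^{-1/(2\beta+d)}$ has the optimal rate. It uses only the places of the events in its window.

*Example 2* (Ornstein–Uhlenbeck motion). Let $\pi$ be the invariant law, and let reproduction be binary with constant $\varrho\in(0,1)$. Every constant rate gives the same mean measure $\bar\mu=\pi/(1-\varrho)$, so the intensity of events does not identify $\kappa$. Nevertheless (7) holds, however small $\varrho$ is. At $\varrho=0$, theorem 2 applies.

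## 3. Probabilistic tools

### 3.1. The invariant measure $\bar m$ and moment bounds

**Lemma 1.** *Let $q\ge0$ be bounded and Borel, and let $\pi'$ be a measure with a locally bounded density. Let $m\neq0$ be a locally finite measure with $m(Au-qu)=-\pi'(u)$ for all $u\in C_c^\infty$. Then $m$ has a continuous, strictly positive density. For fixed $b,\sigma,\pi'$, its modulus of continuity on a cube is controlled by a bound for $q$ and a bound for the density on a larger cube.*

*Proof.* We may assume $d\ge2$. Otherwise add a Brownian coordinate and multiply $m$ and $\pi'$ by Lebesgue measure.

We use corollary 2.10 of Bogachev, Krylov & Röckner (2001). It concerns locally finite measures satisfying $m(Au-qu)=\int\mathbf f\cdot\nabla u\,dx$ for all test functions. If the diffusion matrix is locally Lipschitz and non-degenerate, and $b,q,\mathbf f$ are locally bounded, it gives a continuous density $D\in W^{1,p}_{\rm loc}$, $p>d$. Here we take $\mathbf f=(f_1,0,\dots,0)$, with $f_1$ a primitive in $x_1$ of the density of $\pi'$.

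Thus $D$ is a weak solution of a divergence-form elliptic equation with locally bounded coefficients and a non-positive, locally bounded right side. The interior Hölder estimate (Gilbarg & Trudinger, 1983, th. 8.24) gives the modulus of continuity. By the weak Harnack inequality (ibid., th. 8.18), the zero set of $D$ is open. It is also closed, and so it is empty. ∎

**Lemma 2.** *Let $q\ge0$ be bounded and Borel. Suppose that $\xi$ is transient, or that $q$ is bounded away from zero on some ball. Let $J$ be a cube.*

*(a) $G_q1_J$ is bounded.*

*(b) If $\pi'\ne0$ is finite with a locally bounded density, then $\pi'G_q$ has a continuous, strictly positive density.*

*(c) $\|G_q1_B\|_\infty\to0$ as $h\to0$, uniformly over blocks $B\subset J$ of side $h$.*

*Proof.* (a) The transient case is (F2). Otherwise, by (F1), the Feynman–Kac operator at time 1 maps $q$ to a function that is at least $\varepsilon1_J$ for some $\varepsilon>0$. Hence $\varepsilon G_q1_J\le G_qq\le1$.

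(b) Itô's formula and (a) give $G_q(Au-qu)=-u$ for $u\in C_c^\infty$. Apply lemma 1.

(c) By the strong Markov property it suffices to consider $x\in B$. Let $O'\supset J$ be an open ball. By (F1), for $s>0$,
$$G_q1_B(x)\le s+\|G_q1_J\|_\infty P_x(\xi\text{ leaves }O'\text{ by time }s)+C_s\int_{O'}G_q1_B(y)\,dy .$$
The last integral is $O(h^d)$ by (b). Let $h\to0$ and then $s\to0$. ∎

From now on $q=\kappa(1-\varrho)$, so that $q\ge q_0:=l(1-\bar\varrho)>0$. The mean semigroup of a family is given by the many-to-one formula
$$S_sF(x)=E_x\big[e^{-\int_0^sq(\xi_v)dv}F(\xi_s)\big],$$
and $\bar m=\pi V$ with $V=G_q$ (HHL, lemma 1; Hammer, Höpfner & Berg, 2019, section 1).

Write $m^*$ for the finite measure $\bar m$ that corresponds to the constant $l/2$. Let $\mathbf E$ denote expectation for one family founded at time 0, integrated over the founder's position with respect to $\pi$. For this family, let $Y(F)=\sum_eF(y_e)$ and let $X(F)=\int_0^\infty\varphi_s(F)\,ds$.

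Below, $\iota(h)$ denotes a bounded function, depending on the cube $J$ but not on $\kappa$, with $\iota(h)\to0$ as $h\to0$.

**Lemma 3.** *The following hold uniformly over rates $\kappa,\kappa'$.*

*(a) We have*
$$\bar m^r\le\bar m^\kappa\le m^*,\qquad\bar m^\kappa V\le Cm^*,\qquad|\bar m^\kappa-\bar m^{\kappa'}|\le C\|\kappa-\kappa'\|_\infty m^*.$$
*On each cube, the densities $\bar D^\kappa$ of $\bar m^\kappa$ are equicontinuous, bounded and bounded away from zero. The density of $m^*$ is locally bounded.*

*(b) For bounded $F$,*
$$\mathbf E[Y(1)Y(|F|)]\le Cm^*(|F|),\qquad\operatorname{Var}\hat\mu_{\mathcal W}(F)\le C|\mathcal W|^{-1}m^*(F^2).$$

*(c) If $F$ is bounded and vanishes outside a block $B\subset J$ of side $h$, then $\operatorname{Var}\hat\eta_{\mathcal W}(F)\le\iota(h)|\mathcal W|^{-1}\int F^2$.*

*Proof.* (a) Put $a_s=\int_0^s(1-\varrho)(\xi_v)dv\ge(1-\bar\varrho)s$. The weight in $S_s$ lies between $e^{-ra_s}$ and $e^{-la_s}$. The weights for two rates differ by at most $\|\kappa-\kappa'\|_\infty a_se^{-la_s}$. Moreover $\bar mV=\int_0^\infty s\,\pi S_s\,ds$. The three inequalities follow from $a_se^{-la_s}\le Ce^{-la_s/2}$. Lemmata 1 and 2 give the rest.

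(b) Two events of a family are equal, or one descends from the other, or they descend from different children of a third event. For $F,F'\ge0$ this gives
$$\mathbf E[Y(F)Y(F')]=\bar\mu\big(FF'+\varrho FV(\kappa F')+\varrho F'V(\kappa F)+\tau V(\kappa F)V(\kappa F')\big).$$
Take $F'=1$ and use (a) and $V\kappa\le r/q_0$ to get the first bound.

Families form a Poisson process. Hence the variance of $|\mathcal W|\hat\mu_{\mathcal W}(F)$ is
$$\int_{\mathbb R}\mathbf E\Big(\sum_eF(y_e)1_{\mathcal W}(s+t_e)\Big)^2ds\le|\mathcal W|\,\mathbf EY(|F|)^2\le|\mathcal W|\,\mathbf E[Y(1)Y(F^2)].$$

(c) The same two arguments (compare HHL, lemma 2) give
$$|\mathcal W|\operatorname{Var}\hat\eta_{\mathcal W}(F)\le\mathbf EX(|F|)^2=\bar m\big(2|F|\,V|F|+\kappa\tau(V|F|)^2\big).$$
By Cauchy–Schwarz and (a),
$$\bar m((V|F|)^2)\le\|V1_B\|_\infty\,\bar mV(F^2)\le C\|G_{q_0}1_B\|_\infty\int F^2 .$$
Use Cauchy–Schwarz for the other term, and then lemma 2(c). ∎

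### 3.2. Recovering $\bar m$ from the events

The next identity integrates the stationary equation (58) of HHL. In the transient case it is the balayage identity familiar from Skorokhod embedding (Rost, 1971). The recurrent potential is built as in Neveu (1972).

**Theorem 3.** *The objects of step 1 are well defined. In the recurrent case, $\nu$ has a continuous, strictly positive density $\nu'$. If $F$ is bounded and vanishes outside a block $B\subset J$ of side $h$, then*
$$\bar m(F)=\pi(\mathcal GF)-\bar\mu\big((1-\varrho)\mathcal GF\big)+c\,\nu(F),\tag{8}$$
$$\operatorname{Var}\hat m^0_{\mathcal W}(F)\le\iota(h)|\mathcal W|^{-1}\int F^2 .\tag{9}$$

The factor $\iota(h)$ says that on small blocks the error of the substitute is negligible compared with the noise in the event counts.

*Proof.* Put $\Delta=\pi-(1-\varrho)\bar\mu=\pi-q\bar m$. Since $Vq=1$, we have $\Delta(1)=0$. Integrating the resolvent identity $G_\phi-V=V(q-\phi)G_\phi$ against $\pi$ gives
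$$\bar m(F)=\Delta(G_\phi F)+\bar m(\phi\,G_\phi F).\tag{10}$$
Also, by Cauchy–Schwarz and lemma 2, every finite $\pi'$ with locally bounded density satisfies
$$\pi'\big((G_\phi F)^2\big)\le\|G_\phi1_B\|_\infty\,\pi'G_\phi(F^2)\le\iota(h)\int F^2 .\tag{11}$$

In the transient case, (10) is (8). The bound (9) follows from lemma 3(b) and (11) with $\pi'=m^*$.

Now let $\xi$ be recurrent. Then $\mathcal T1(x)=1-E_x\exp(-\int_0^\infty\phi(\xi_s)ds)=1$. Every measure $\mathcal T(x,\cdot)$ is carried by $O$. By (F1), $\mathcal T(x,dy)\ge\varepsilon\phi(y)dy$ for $x\in O$. So $\mathcal T^2$ satisfies Doeblin's condition, and $\mathcal T^j-\omega$ tends to zero geometrically as an operator on bounded functions. It has norm at most 2 on $L^1(\omega)$. By the Riesz–Thorin theorem, it also tends to zero geometrically on $L^2(\omega)$.

Invariance of $\omega$ means $\omega=\phi\nu$. Since $\nu(Au-\phi u)=-\omega(u)$, we get $\nu(Au)=0$ for test functions $u$. Lemma 1 provides $\nu'$.

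Iterating (10) gives
$$\bar m(F)=\sum_{i=0}^j\Delta(\mathcal T^iG_\phi F)+\bar m(\phi\,\mathcal T^jG_\phi F).$$
Use $\Delta(1)=0$ and let $j\to\infty$ to obtain (8).

Finally, $m^*\mathcal T=\phi\cdot(m^*G_\phi)\le C\phi\nu=C\omega$. By Jensen's inequality, $\mathcal T$ is therefore bounded from $L^2(\omega)$ to $L^2(m^*)$. Summing the series for $\mathcal G$ gives
$$\|\mathcal GF\|_{L^2(m^*)}\le\|G_\phi F\|_{L^2(m^*)}+C\|G_\phi F\|_{L^2(\omega)}.$$
Now (9) follows from lemma 3(b) and (11) with $\pi'=m^*+\omega$. ∎

### 3.3. Pairs of events

In this subsection $\xi$ is recurrent and assumption 4 holds, so that $\int_O\varrho>0$. Put
$$\mathcal C_\psi(F)=\mathbf E\sum_{e,e'}\psi(t_{e'}-t_e)F(y_{e'}).$$
Define $\Lambda$ and $\Upsilon$ by (4), with $\mathcal C$ in place of $\hat{\mathcal C}$. Let
$$\theta=\frac{d\bar m}{d\bar\mu}=\frac1\kappa,\qquad\vartheta=\frac{d\nu}{d\bar\mu}=\frac{\nu'}{\kappa\bar D^\kappa}.$$
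By (8), $\bar\mu$ determines $\theta$ up to a multiple of $\vartheta$. The next theorem supplies one more linear equation, which determines that multiple.

**Theorem 4.** *(a) For $u\in C_c^2(\mathbb R^d)$ and $\psi\in C_c^1(0,\infty)$ we have $\Lambda(\theta)=\Upsilon$. Moreover $\Lambda(F)=\bar\mu(zF)$, where $z$ vanishes outside the support of $u$ and is bounded uniformly in $\kappa$.*

*(b) One can choose $u$ and $\psi$, independently of $\kappa$, such that $\Lambda(\vartheta)\ge1$ for every rate $\kappa$.*

*Proof.* (a) Let $m_0=\mathbf E\sum_e\varphi_{t_e}$, where $\varphi_{t_e}$ is the configuration of the family just after $e$. Every living particle produces a later event, so $m_0(1)\le\mathbf EY(1)^2\le C$. Counting only the children born at $e$ gives $m_0\ge\varrho\bar\mu$.

The strong Markov property at the successive events gives
$$\mathcal C_\psi(F)=\int_0^\infty\psi(s)\,m_0S_s(\kappa F)\,ds .\tag{12}$$
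The function $s\mapsto m_0S_su$ is absolutely continuous with derivative $m_0S_s(Au-qu)$. Integration by parts yields
$$\Lambda(\theta)=\int\big(\psi'\,m_0S_su+\psi\,m_0S_sAu\big)ds=\int\psi\,m_0S_s(qu)\,ds=\Upsilon .$$

By lemma 3(b), $|\mathcal C_\psi(F)|\le C\|\psi\|_\infty m^*(|F|)$, and likewise for $\psi'$. Since $m^*\le C\bar\mu$ on compact sets, the statement on $z$ follows.

(b) Let $v_R(x)$ be the expected integral of $\phi(\xi_s)$ up to the exit from the ball $\{|x|<R\}$. By Schauder theory, $v_R$ is $C^2$ in this ball, solves $Av_R=-\phi$ there, and vanishes continuously at the boundary. By recurrence, $v_R\uparrow\infty$ as $R\to\infty$. By Dini's argument this is uniform on $\bar O$.

Take a smooth convex function $\Theta$ that vanishes on $(-\infty,1]$ and satisfies $0\le\Theta'\le1$ and $\Theta(x)\ge x-2$. Given $M>0$, for large $R$ the function $u=\Theta(v_R)$ lies in $C_c^2$ and satisfies
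$$u\ge M1_O,\qquad Au=-\Theta'(v_R)\phi+\tfrac12\Theta''(v_R)|\sigma^\top\nabla v_R|^2\ge-1_O .$$

Let $\psi$ increase from 0 to 1 on $[1,2]$, equal 1 on $[2,s_0]$, decrease to 0 on $[s_0,s_0+1]$, and vanish elsewhere. By (12),
$$\Lambda(\vartheta)=\int_0^\infty m_0S_s\Big(\frac{\nu'}{\bar D^\kappa}\big[\psi'(s)u+\psi(s)Au\big]\Big)ds .$$

On each compact set, $\nu'/\bar D^\kappa$ is bounded above and away from zero, uniformly in $\kappa$. From $m_0\ge\varrho\bar\mu$ and (F1), $m_0S_s1_O$ is bounded away from zero for $1\le s\le2$. Also $m_0S_s1\le Ce^{-q_0s}$. Treating separately the rising part of $\psi$, the term with $Au$, and the falling part of $\psi$, we obtain
$$\Lambda(\vartheta)\ge c_1M-C_1-C(u)e^{-q_0s_0}.$$
Here $c_1>0$ and $C_1$ do not depend on $M$, $s_0$ or $\kappa$, and $C(u)$ does not depend on $s_0$ or $\kappa$. Choose first $M$ and then $s_0$ large. ∎

**Lemma 4.** *Let $\psi$ be continuous with compact support in $(0,\infty)$. For bounded $F$ and $|\mathcal W|\ge1$,*
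$$E|\hat{\mathcal C}_\psi(F)-\mathcal C_\psi(F)|\le C\|F\|_\infty|\mathcal W|^{-1/2}.$$

*Proof.* Let $Z_j$ be the size of generation $j$ of a family, so that $EZ_j\le\bar\varrho^{\,j}$. Given the death places in generation $j$, the offspring numbers are independent, with means at most $\bar\varrho$ and bounded fourth moments. Hence
$$\|Z_{j+1}\|_{2p}\le\bar\varrho\|Z_j\|_{2p}+C\|Z_j\|_p^{1/2},\qquad p=1,2 .$$
So $\|Z_j\|_4$ decays geometrically, and $\mathbf EY(1)^4\le C$.

Assume $\|F\|_\infty\le1$, and let $\Sigma$ be the double sum in (3). Separating pairs from one family and pairs from two families, Mecke's formula gives
$$E\Sigma/|\mathcal W|=\mathcal C_\psi(F)+\bar\mu(1)\bar\mu(F)\int\psi .$$

We bound the variance by the Poincaré inequality for Poisson processes (Last & Penrose, 2018, ch. 18). It says that $\operatorname{Var}\Sigma$ is at most the mean squared change of $\Sigma$ caused by adding one family, integrated against the intensity of families.

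Let $\psi$ vanish beyond $s_1$, and let $\mathcal W'$ be the $s_1$-neighbourhood of $\mathcal W$. Suppose the added family has $Y'$ events in $\mathcal W'$. The change is at most $C(Y'^2+\sum_eN_e)$, where the sum runs over these events and $N_e$ counts the existing events within time $s_1$ of $e$. Lemma 3(b) gives $EN_e^2\le C$. So, given the added family, the mean squared change is at most $CY'^4\le CY'\,Y(1)^3$.

The integral of $Y'$ over the immigration time is $|\mathcal W'|Y(1)$. Hence $\operatorname{Var}\Sigma\le C|\mathcal W|$. The product term in (3) is handled by lemma 3(b). ∎

## 4. Proofs

### 4.1. Preliminaries

We may treat the data of different windows as independent. Indeed, for each window keep the families that immigrate during it or during the preceding gap, and replace all older families by an independent copy. The expected number of older families that survive half of the gap is at most $Ce^{-q_0t_1/2}$. So all our statistics are unchanged outside an event of probability $Cn^2e^{-q_0t_1/2}$. The loss is bounded, so this event is negligible.

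**Lemma 5.** *Under assumption 4 there is $\epsilon_0>0$ such that, for large $t$ and all $\kappa\in H$,*
$$|\hat c-c|\le t^{-\gamma/2-\epsilon_0}\tag{13}$$
*outside an event of probability at most $Cne^{-n^2/8}$.*

*Proof.* In the transient case $\hat c=c=0$. Let $\xi$ be recurrent, and fix $h$ from step 2.

(1) Let $\Pi$ be the $L^2(J,\bar\mu)$-projection on blockwise polynomials of degree at most $d$. The density of $\bar\mu$ is bounded above and below on $J$, so $\Pi$ is uniformly bounded in the supremum norm.

Put $\beta'=\min(\beta,d)$. The functions $\theta=1/\kappa$, $\kappa\in H$, have uniformly bounded Hölder norms of order $\beta$ on $J$, and the functions $\vartheta$ are equicontinuous there. Thus, uniformly on $J$,
$$|\theta-\Pi\theta|\le Ch^{\beta'},\qquad|\vartheta-\Pi\vartheta|=o(1).$$

(2) On a block, let $\Gamma$ and $\mathbf b$ be the means of $\hat\Gamma$ and $\hat{\mathbf b}$, and put $\delta_B=|\hat\Gamma-\Gamma|+|\hat{\mathbf b}-\mathbf b|$. Lemma 3(b) and (9) give $E\delta_B^2\le C/(t_1h^d)$. The quantities $\Gamma^{-1},\mathbf b,\mathbf b'$ and $c$ are bounded.

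By (8), $\Pi\theta$ has coefficient vector $\mathbf a=\Gamma^{-1}(\mathbf b+c\mathbf b')$. Write $\hat\theta=\hat\theta_0+c\hat\vartheta$ as
$$\hat\theta=\Pi\theta+\Delta_1+\Delta_2,\qquad\Delta_1=(\mathbf e^B)^\top\Gamma^{-1}\big(\hat{\mathbf b}+c\mathbf b'-\hat\Gamma\mathbf a\big)\ \text{ on }B.$$
Then $|\Delta_2|\le Cn^2\delta_B^2$ on $B$. When $\delta_B$ is below a fixed small constant, this is Taylor's formula. Otherwise it follows from $|\hat\theta|\le Cn^2$ and $|\Delta_1|\le C\delta_B$. In the same way, $|\hat\vartheta|\le Cn$ and $|\hat\vartheta-\Pi\vartheta|\le Cn\delta_B$.

With $z$ from theorem 4(a),
$$\Lambda(\Delta_1)=\bar\mu(\Delta_1\,\Pi z)=\hat m^0(\Pi z)+c\,\nu(\Pi z)-\hat\mu(\Pi z\,\Pi\theta).$$
This has mean $\bar m(\Pi z)-\bar\mu(\theta\,\Pi z)=0$. Since $\Pi z$ and $\Pi\theta$ are bounded, its variance is at most $C/t_1$.

(3) Apply lemma 4 to the second window, conditionally on the first. Using $\Lambda(\theta)=\Upsilon$ and $n^5\le t_1h^d\le\sqrt{t_1}$, we get
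$$E|\hat\Upsilon-\hat\Lambda(\hat\theta)|\le C\Big(h^{\beta'}+\frac{n^2}{t_1h^d}\Big),\qquad E|\hat\Lambda(\hat\vartheta)-\Lambda(\vartheta)|=o(1),$$
uniformly in $h$ and $\kappa$. When its denominator is non-zero,
$$\tilde c_h-c=\big(\hat\Upsilon-\hat\Lambda(\hat\theta)\big)\big/\hat\Lambda(\hat\vartheta),$$
and $\Lambda(\vartheta)\ge1$ by theorem 4(b).

Call $h$ *small* if $t_1h^{d+\beta'}\le1$. For small $h$ and large $t$, Markov's inequality gives $P(|\tilde c_h-c|>\varepsilon_h)\le1/4$. Hoeffding's inequality then gives $P(|\hat c_h-c|>\varepsilon_h)\le e^{-n^2/8}$.

(4) There are $O(n)$ values of $h$. If all intervals with small $h$ contain $c$, then $|\hat c-c|\le2\varepsilon_{h_*}$, where $h_*$ is the largest small value. We have $\varepsilon_{h_*}\le Cn^3t_1^{-\beta'/(\beta'+d)}$, and $\beta'/(\beta'+d)>\beta/(2\beta+d)=\gamma/2$. ∎

The estimate $\hat c$ is independent of the two windows used in steps 3 and 4. We therefore condition on it and regard it as a number satisfying (13).

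The remaining lemmata are proved in the appendix. They compare both observation schemes with the same Gaussian problems on small blocks. Rescaling on blocks was used by Low (1993) to obtain rates for integrated risks; here it has to preserve constants.

Let $\mathcal R(v,\mathcal F)$ be the minimax risk, for the loss $\|\hat g-g\|^2$, in the experiment
$$dY=g\,dx+\sqrt v\,dW\quad\text{on }U,\qquad g\in\mathcal F.$$
Let $\mathcal B(v,\Xi)$ be the Bayes risk of a prior $\Xi$. Put
$$\mathcal K=\{g\in C^k(U):[g]\le L,\ \Pi_kg=0\}.$$
This set is convex, and compact in $C^k(U)$. For $\kappa\in H$ and a block $B$ of side $h$, put
$$g_B=(\mathrm{Id}-\Pi_k)\,h^{-\beta}\kappa(a_B+h\,\cdot)\in\mathcal K.$$
Finally let $w_\kappa=\kappa/\bar D^\kappa$. By lemma 3(a), the values of all $w_\kappa$ on $I$ lie in one interval $[w_-,w_+]\subset(0,\infty)$, and on $I$
$$|w_\kappa-w_{\kappa'}|\le C\|\kappa-\kappa'\|_\infty.\tag{14}$$

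**Lemma 6.** *(a) $\mathcal R$ and $\mathcal B$ are non-decreasing in $v$, and $\mathcal R(v,a\mathcal F)=a^2\mathcal R(v/a^2,\mathcal F)$ for $a>0$. For convex $\mathcal F$, $\mathcal R(v,\mathcal F)/v$ is non-increasing.*

*(b) For $\mathcal F\subset\mathcal K$, $v\le1$ and Borel $\chi:U\to[0,1]$,*
$$\mathcal R(v,\mathcal F)\le\mathcal R(v,\chi\mathcal F)+C|\{\chi\ne1\}|v^\gamma.$$
*In particular $\mathcal R(v,\mathcal F)\le Cv^\gamma$.*

*(c) For compact $\mathcal F$, $\mathcal R(v,\mathcal F)$ is the supremum of $\mathcal B(v,\Xi)$ over finitely supported priors on $\mathcal F$.*

*(d) Let $\mathcal K$ be a finite union of compact convex sets $\mathcal K_i$, and let $0<\varepsilon<1$. For every sufficiently small $v$ there is a rule $\Psi$ of order $k$ such that*
$$E_g\|\Psi(\Pi_NY)-g\|^2\le\mathcal R(v,\mathcal K_i)+C\varepsilon v^\gamma\qquad\text{for all $i$ and all }g\in\mathcal K_i .$$

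*The constants $C$ depend only on $\beta,d,L$.*

**Lemma 7.** *Let $\chi:U\to[0,1]$ be smooth with support in the interior of $U$, and let $\varepsilon>0$. There is $\delta>0$ with the following property. Let $\kappa\in H$, divide $I$ into blocks of side $h$, and let $g'_B\in\mathcal K$ satisfy $\|g_B'-g_B\|_\infty\le\delta$. Then*
$$\tilde\kappa=\kappa+h^\beta\sum_B\big(\chi(g'_B-g_B)\big)^B\tag{15}$$
*satisfies $[\tilde\kappa]\le(1+\varepsilon)L$.*

Lemmata 8 and 9 hold both for $\hat m$, under (13), and for $\hat\eta$ in its place. For a rule $\Psi$ and $Z$ standard normal in $\mathcal P_N$, put
$$r_T(\Psi,g,w)=E\big\|T^{-1/2}\Psi(\sqrt T\,\Pi_Ng+\sqrt w\,Z)-g\big\|^2.$$
This is continuous in $(g,w)$.

**Lemma 8.** *Let $\Psi$ be a rule of order $k$, and let $th^{2\beta+d}\to T\in(0,\infty)$. Uniformly over $\kappa\in H$ and blocks $B\subset I$,*
$$h^{-2\beta-d}E\int_B(K_{h,\Psi}-\kappa)^2\le r_T(\Psi,g_B,w_\kappa(a_B))+o(1).$$

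**Lemma 9.** *Let $K^\circ$ use on each cell one of the candidates of step 4. The choice is non-random but may depend on $\kappa$. Uniformly over $\kappa\in H$ and these choices,*
$$E\int_I(K_t-\kappa)^2\le(1+o(1))\,E\int_I(K^\circ-\kappa)^2+o(t^{-\gamma}).$$

**Lemma 10.** *Divide $I$ into blocks of side $h$, with $th^{2\beta+d}\to T\in(0,\infty)$. Fix finitely many finitely supported priors on bounded functions on $U$. For each $t$ and $B$, let $\Xi_B$ be one of them, and let the $F_B\sim\Xi_B$ be independent. Let $\kappa_t^\circ$ be rates such that all realizations of $\kappa^\circ_t+h^\beta\sum_B(F_B)^B$ lie in $H$. Then*
$$R_t^*(H)\ge h^{2\beta+d}\sum_B\mathcal B\big(w_{\kappa_t^\circ}(a_B)/T,\ \Xi_B\big)-o(t^{-\gamma}).$$

### 4.2. Proof of theorem 1

We treat $K_t$ and $K_t^\eta$ together, and write $K_t$ for either.

(1) *Order of the lower bound.* Apply lemma 10 with $T=1$, $\kappa_t^\circ\equiv\bar\kappa:=(l+r)/2$, and $F_B=\pm F$ with equal probabilities. Here $F\ne0$ is smooth, is supported in the interior of $U$, and has $[F]\le L/2$. All realizations lie in $H$ for large $t$, and the Bayes risks are bounded away from zero. Hence
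$$\liminf_{t\to\infty}t^\gamma R_t^*(H)>0 .\tag{16}$$

(2) *A common benchmark.* Fix a small $\varepsilon>0$. In the rest of this proof, $C$ depends neither on $\varepsilon$ nor on the choices that follow.

Choose $\chi$ as in lemma 7 with $|\{\chi\ne1\}|\le\varepsilon$, and let $\delta$ be the corresponding number. By intersecting $\mathcal K$ with closed balls, write it as a finite union of compact convex sets $\mathcal K_i$ of uniform diameter at most $\delta$. Choose $T\ge w_+$ so large that lemma 6(d) applies to all $v\le w_+/T$. The grid of step 4 contains sides $h=h_t$ with $th^{2\beta+d}\to T$.

For $\kappa\in H$, let $i(B)$ be the first index with $g_B\in\mathcal K_{i(B)}$, and put
$$\Sigma_t(\kappa)=h^{2\beta+d}\sum_B\mathcal R\big(w_\kappa(a_B)/T,\ \mathcal K_{i(B)}\big).$$
There are $|I|h^{-d}$ blocks, and $h^{2\beta}T^{-\gamma}\sim t^{-\gamma}$. So an error of $C\varepsilon T^{-\gamma}$ in each summand changes $\Sigma_t$ by at most $C\varepsilon t^{-\gamma}$. Likewise, lemma 6(b) gives $\Sigma_t(\kappa)\le Ct^{-\gamma}$.

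(3) *The estimator reaches the benchmark.* The set of all rules is invariant under rescaling, and our list is dense in it. By lemma 6(d), for each $w\in[w_-,w_+]$ some listed rule satisfies
$$r_T(\Psi,g,w)\le\mathcal R(w/T,\mathcal K_i)+C\varepsilon T^{-\gamma}\qquad\text{for all $i$ and all }g\in\mathcal K_i .$$
By continuity, compactness of $\mathcal K$ and lemma 6(a), the same rule works on a neighbourhood of $w$, with $C+1$ in place of $C$. Finitely many such neighbourhoods cover $[w_-,w_+]$.

The functions $w_\kappa$, $\kappa\in H$, are equicontinuous on $I$. So for large $t$, each cell has one rule from this finite set that serves all its blocks. Lemmata 8 and 9 now give, for large $t$,
$$R_t(K_t,H)\le\sup_{\kappa\in H}\Sigma_t(\kappa)+C\varepsilon t^{-\gamma}.\tag{17}$$

(4) *Complete observation cannot beat the benchmark.* Choose a finite set $\mathcal V\subset[w_-/T,w_+/T]$ such that the intervals $[v,(1+\varepsilon)v]$, $v\in\mathcal V$, cover $[w_-/T,w_+/T]$. By lemma 6(a) and (b),
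$$\mathcal R\big(v,(1+\varepsilon)^{-1}\chi\mathcal K_i\big)\ge(1+\varepsilon)^{-2}\mathcal R(v,\chi\mathcal K_i)\ge\mathcal R(v,\mathcal K_i)-C\varepsilon T^{-\gamma}.$$
By lemma 6(c), for each $i$ and each $v\in\mathcal V$ there is a finitely valued random element $g'$ of $\mathcal K_i$ such that the law $\Xi_{i,v}$ of $\chi g'/(1+\varepsilon)$ satisfies
$$\mathcal B(v,\Xi_{i,v})\ge\mathcal R(v,\mathcal K_i)-C\varepsilon T^{-\gamma}.\tag{18}$$

Take any $\kappa=\kappa_t\in H$ and put
$$\kappa_t^\circ=\bar\kappa+\frac1{1+\varepsilon}\Big(\kappa-\bar\kappa-h^\beta\sum_B(\chi g_B)^B\Big).$$
For large $t$ this is a rate, and $\|\kappa_t^\circ-\kappa\|_\infty\le C\varepsilon$. Choose $v_B\in\mathcal V$ with
$$v_B\le w_{\kappa_t^\circ}(a_B)/T\le(1+\varepsilon)v_B,$$
and let $\Xi_B=\Xi_{i(B),v_B}$.

The random rate of lemma 10 is then $\bar\kappa+(\tilde\kappa-\bar\kappa)/(1+\varepsilon)$, with $\tilde\kappa$ as in (15). Its seminorm is at most $L$ by lemma 7. Its values lie in $[l,r]$ for large $t$, because $\|\tilde\kappa-\kappa\|_\infty\le\delta h^\beta$. So it belongs to $H$.

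By (14), $v_B$ equals $w_\kappa(a_B)/T$ up to a factor $1+O(\varepsilon)$. Lemma 10, (18) and lemma 6(a), (b) therefore give $R_t^*(H)\ge\Sigma_t(\kappa_t)-C\varepsilon t^{-\gamma}$ for large $t$. As $\kappa_t$ was arbitrary,
$$R_t^*(H)\ge\sup_{\kappa\in H}\Sigma_t(\kappa)-C\varepsilon t^{-\gamma}\tag{19}$$
for large $t$.

(5) *Conclusion.* Since $\varepsilon$ was arbitrary, (17) and (19) give
$$0\le R_t(K_t,H)-R_t^*(H)=o(t^{-\gamma}).$$
With (16), this proves (b) and (c). Part (a) follows from (16), from (17) for $K_t^\eta$, and from $\Sigma_t\le Ct^{-\gamma}$. ∎

### 4.3. Proof of theorem 2

Assumption 2 is trivial, and lemma 1 shows that $\pi$ has a continuous density. Each family consists of one particle and produces one event. By the displacement theorem, the events form a Poisson process with intensity $ds\,\bar\mu(dy)$.

For constant $\kappa$, invariance of $\pi$ gives $\bar m=\pi/\kappa$, hence $\bar\mu=\pi$. So the data have the same law under $\kappa\equiv l$ and under $\kappa\equiv r$. Both rates lie in $H$, and
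$$\tfrac12(K-l)^2+\tfrac12(K-r)^2\ge(r-l)^2/4 .$$
Integrate over $I$ and take expectations. ∎

## 5. Concluding remarks

Theorem 1 compares two minimax risks to first order. It does not give a numerical value for the constant. The dense list of rules serves only to reach the exact ratio, and we make no claim about computation.

The event-based estimator uses $b,\sigma,p$ and $\pi$, and events in the whole space. We have not studied what is lost when these parameters are unknown too. Nor have we classified the pure death models with recurrent motion: theorem 2 shows only that some of them admit no consistent estimator.

## 6. Appendix

*Proof of lemma 6.* By Jensen's inequality, allowing randomized estimators changes none of the risks.

(a) Monotonicity follows by adding noise, and the scaling formula by dividing $Y$ by $a$. If $\mathcal F$ is convex and $a\le1$, then $a\mathcal F$ lies in a translate of $\mathcal F$. So $a^2\mathcal R(v/a^2,\mathcal F)\le\mathcal R(v,\mathcal F)$, which is the last claim.

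(b) Project $Y$ on piecewise polynomials of degree $k$, on a grid with mesh of order $v^{1/(2\beta+d)}$. At every point, the squared bias and the variance are at most $Cv^\gamma$. Use this estimator on $\{\chi\ne1\}$.

With independent noise $W'$, the observation $\chi\,dY+\sqrt{v(1-\chi^2)}\,dW'$ has signal $\chi g$ and noise level $v$. On $\{\chi=1\}$, use a nearly minimax estimator of $\chi g$ based on it.

(c) Estimators may be taken with values in the closed convex hull of $\mathcal F$, which is bounded. The laws are uniformly continuous in $g$ for total variation, so the risk functions are equicontinuous. This reduces the claim to a finite net, where it is the minimax theorem for a finite parameter set.

(d) We use linear aggregation as in Nemirovski (2000). The observations
$$Y'=Y+\sqrt{\varepsilon v}\,W',\qquad Y''=Y-\sqrt{v/\varepsilon}\,W'$$
are independent. For each $i$, compute from $Y'$ an estimator that is minimax over $\mathcal K_i$ up to an error $v$. Project $Y''$ on the linear span of these estimators. If there are $M$ sets $\mathcal K_i$, then by (a) the risk at $g\in\mathcal K_i$ is at most
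$$(1+\varepsilon)\mathcal R(v,\mathcal K_i)+v+M(1+1/\varepsilon)v.$$

Project the result on $\mathcal K$, and average over $W'$ and $\Pi_kY$, which are pure noise. The risk does not increase. We obtain a bounded estimator that depends only on $(\mathrm{Id}-\Pi_k)Y$.

Under $g=0$, martingale convergence and the density of compactly supported continuous functions show that this estimator is an $L^4$-limit of estimators $\Phi((\Pi_N-\Pi_k)Y)$. The likelihood ratios of $g\in\mathcal K$ against $0$ are bounded in $L^2$. By Cauchy–Schwarz the risks converge uniformly on $\mathcal K$, so some such $\Phi$ loses at most a further $v$.

Adding the independent centred term $\Pi_kY$ costs $v\dim\mathcal P_k$. Since $\gamma<1$, the terms of order $v$ sum to less than $\varepsilon v^\gamma$ for small $v$. Part (b) completes the proof. ∎

*Proof of lemma 7.* This is a cut-off argument of the kind used in Γ-convergence (Dal Maso, 1993). Since $\mathcal K$ is compact in $C^k(U)$, we have $\|g_B'-g_B\|_{C^k}\le\delta'$, where $\delta'\to0$ as $\delta\to0$. The constants below may depend on $\chi$.

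First take two points in one block. After rescaling, $\tilde\kappa$ equals $(1-\chi)g_B+\chi g'_B$ up to a polynomial in $\mathcal P_k$. The $k$th derivative of this function is $(1-\chi)D^kg_B+\chi D^kg'_B$, plus a term with Lipschitz constant $C\delta'$. The increment of the main part between $x$ and $y$ is a convex combination of the increments of $D^kg_B$ and $D^kg_B'$, plus
$$(\chi(x)-\chi(y))\,D^k(g'_B-g_B)(y).$$
So the total increment is at most $(L+C\delta')|x-y|^\alpha$.

Now let $x$ and $y$ share no block. If either lies in the support of $\tilde\kappa-\kappa$, then $|x-y|\ge h\operatorname{dist}(\operatorname{supp}\chi,\partial U)$. Since $|D^k(\tilde\kappa-\kappa)|\le C\delta'h^\alpha$, the same bound holds. If neither does, the increment is that of $D^k\kappa$. Choose $\delta$ so that $C\delta'\le\varepsilon L$. ∎

*A local limit.* Lemmata 8 and 10 use the following facts. Along a sequence $t\to\infty$, take $\kappa=\kappa_t\in H$, blocks $B\subset I$ with $th^{2\beta+d}\to T$, and windows with $|\mathcal W|\sim t$. Suppose that $\kappa(a_B)\to\kappa_\infty$ and $\bar D^\kappa(a_B)\to D_\infty$. Put $\lambda=(|\mathcal W|h^d)^{1/2}$, so that $\lambda h^\beta\to\sqrt T$.

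By lemma 3(a) and (c), uniformly over functions $F$ on $U$ with $\|F\|_\infty\le1$,
$$h^{-d}\bar m(F^B)-D_\infty\int F\to0,\qquad\lambda h^{-d}(\hat\eta_{\mathcal W}-\bar m)(F^B)\to0\ \text{ in }L^2 .\tag{20}$$

The variable
$$M(F)=\lambda h^{-d}(\hat\mu_{\mathcal W}-\kappa\hat\eta_{\mathcal W})(F^B)$$
is the terminal value of a martingale with jumps of size $O(1/\lambda)$. By (20), the bracket of the martingales for $F$ and $F'$, over an initial fraction $s$ of the window, tends to $s\kappa_\infty D_\infty\int FF'$ in $L^1$. The martingale central limit theorem (Jacod & Shiryaev, 1987, ch. VIII) gives
$$M(F)\ \Rightarrow\ \sqrt{\kappa_\infty D_\infty}\int F\,dW,\tag{21}$$
jointly for finitely many $F$. Second moments converge too, so the variables $M(F)^2$ are uniformly integrable.

*Proof of lemma 8.* It suffices to consider a sequence as above, with $\mathcal W=\mathcal W_0$, along which also $g_B\to g$ in $\mathcal K$. By theorem 3, (13) and $\lambda\asymp t^{\gamma/2}$, the second limit in (20) holds for $\hat m$ as well as for $\hat\eta$.

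Write $\lambda\kappa(a_B+h\,\cdot)=P_0+g_t$, with $P_0\in\mathcal P_k$ and $g_t=\lambda h^\beta g_B\to\sqrt Tg$. Put $\hat X=\lambda\hat P_B-P_0$. Equation (5) becomes
$$h^{-d}\hat m\big((\hat XP)^B\big)=h^{-d}\hat m\big((g_tP)^B\big)+\lambda h^{-d}(\hat\mu-\kappa\hat m)(P^B),\qquad P\in\mathcal P_N .$$
By (20) for both measures, the right side equals $D_\infty\sqrt T\int gP+M(P)$, up to a term that tends to zero in $L^2$.

The matrix of the left side, in an orthonormal basis, tends to $D_\infty\mathrm{Id}$ in probability. Let $\mathcal E$ be the event that it is at least $\frac12D_\infty\mathrm{Id}$. By (20) and Chebyshev's inequality, $P(\mathcal E^c)=o(\lambda^{-2})$. The normalized loss is at most $Ch^{-2\beta}\le C\lambda^2$, so $\mathcal E^c$ contributes $o(1)$.

By (21), $\hat X1_{\mathcal E}$ converges in law to $\sqrt T\,\Pi_Ng+\sqrt{\kappa_\infty/D_\infty}\,Z$, and its squared norm is uniformly integrable. We have $\Psi(P_0+\hat X)=P_0+\Psi(\hat X)$, and truncation to $[l,r]$ can only reduce the loss. Hence the normalized loss is at most
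$$(\lambda h^\beta)^{-2}\|\Psi(\hat X)-g_t\|^2.$$
Its expectation on $\mathcal E$ tends to $r_T(\Psi,g,\kappa_\infty/D_\infty)$. ∎

*Proof of lemma 9.* Condition on the data of $\mathcal W_0$ and fix a cell $I'$. For a candidate $K$ put $F=(K-\kappa)1_{I'}$. The criterion (6) at $K$, minus its value at $\kappa$, is
$$\hat m\big(F(K+\kappa)\big)-2\hat\mu(F)=\bar m(F^2)+Z(F),$$
which defines $Z(F)$. Lemma 3, theorem 3 and (13) give
$$EZ(F)^2\le C\zeta_t\,\bar m(F^2),\qquad\zeta_t=t_1^{-1}+t^{-\gamma-2\epsilon_0}.$$

Let $Q$ be the sum of $Z(F)^2/\bar m(F^2)$ over all candidates, with $0/0=0$. Then $EQ\le Cn^3\zeta_t$, and for every candidate
$$|Z(F)|\le\bar m(F^2)/n+nQ/4.$$
If $\hat F$ belongs to the selected candidate and $F^\circ$ to $K^\circ$, it follows that
$$(1-1/n)\,\bar m(\hat F^2)\le(1+1/n)\,\bar m\big((F^\circ)^2\big)+nQ/2 .$$

By lemma 3(a), $\bar D^\kappa$ is bounded below and $\sup_{I'}\bar D^\kappa/\inf_{I'}\bar D^\kappa\to1$ uniformly. Take expectations and sum over the cells. The remainder is $O(n^{d+4}\zeta_t)=o(t^{-\gamma})$. ∎

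*Proof of lemma 10.* (1) Given an estimator $K$, let $\hat F_B$ be the projection in $L^2(U)$ of $h^{-\beta}(K-\kappa_t^\circ)(a_B+h\,\cdot)$ on the convex hull of the support of $\Xi_B$. The loss is at least
$$h^{2\beta+d}\sum_B\|\hat F_B-F_B\|^2,$$
and the summands are uniformly bounded. So an event whose probability tends to zero uniformly affects this bound by $o(t^{-\gamma})$ only. This justifies remark 1.

It also lets us delete all families that immigrated before time $-\sqrt t$, since these survive to time 0 with probability at most $Ce^{-q_0\sqrt t}$. We then reveal the whole history on $\mathcal W=(-\sqrt t,t]$, which starts from the empty configuration.

For $F\ge0$, the deletion lowers $|\mathcal W|\hat\eta_{\mathcal W}(F^B)$ by a non-negative amount of mean at most $\bar mV(F^B)\le Ch^d\|F\|_\infty$. Hence $h^{-d}\hat\eta_{\mathcal W}(F^B)\to D_\infty\int F$ in $L^1$, and (21) remains valid.

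(2) Fix $B$ and condition on all $F_{B'}$, $B'\ne B$. We show that the conditional Bayes risk for $F_B$ is at least $\mathcal B(w_{\kappa_t^\circ}(a_B)/T,\Xi_B)-o(1)$, uniformly in $B$ and in the conditioning.

By passing to subsequences, we may assume that $\Xi_B=\Xi$ is fixed, with atoms $F_1,F_2,\dots$ and corresponding rates $\kappa_1,\kappa_2,\dots$. We may also assume that $\kappa_1$ satisfies the hypotheses of the local limit. By (14),
$$w_{\kappa_t^\circ}(a_B)/T\to v:=\kappa_\infty/(TD_\infty).$$

The rate enters the law of the history only as the hazard of each particle along its path. So the likelihood ratio $L_j$ of $\kappa_j$ against $\kappa_1$ has the usual form (Löcherbach, 2002; HHL, formula (76)). With $z_j=h^\beta(F_j-F_1)^B/\kappa_1$,
$$\log L_j=|\mathcal W|\Big\{(\hat\mu_{\mathcal W}-\kappa_1\hat\eta_{\mathcal W})\big(\log(1+z_j)\big)+\hat\eta_{\mathcal W}\big(\kappa_1[\log(1+z_j)-z_j]\big)\Big\}.$$
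Since $\|z_j\|_\infty\to0$ and $\kappa_1\to\kappa_\infty$ uniformly on $B$, expanding the logarithm gives, under $\kappa_1$,
$$\log L_j=\frac{\sqrt T}{\kappa_\infty}M(F_j-F_1)-\frac{\|F_j-F_1\|^2}{2v}+o_P(1).$$
By (21), the vector $(L_j)$ converges in law to the vector of likelihood ratios of the Gaussian experiment with noise level $v$.

(3) In both experiments, the Bayes risk is the expectation under the first atom of
$$\min_F\sum_j\Xi(\{F_j\})\,L_j\,\|F-F_j\|^2 .$$
This is a non-negative continuous function of $(L_j)$. By Fatou's lemma, the lower limit of the conditional Bayes risks is at least $\mathcal B(v,\Xi)$. The same formula shows that $\mathcal B(\cdot,\Xi)$ is continuous. Summing over the blocks proves the lemma. ∎
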